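# Optimal exponents in 𝒟-gap error bounds for history-dependent variational inequalities in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Tam bounded the error in a history-dependent variational inequality by square roots of its $\mathcal D$-gap function, assuming a Lipschitz continuous, strongly monotone operator on a separable reflexive Banach space $E$. We show that the geometry of $E$ limits such bounds for every strictly monotone demicontinuous operator. Already for stationary problems, a square-root bound valid for all loads and all compact convex constraint sets forces $E$ to be isomorphic to a Hilbert space. If the operator is continuous and $E$ is infinite-dimensional with type and cotype indices $p_E,q_E$, the exponent of such a bound is at most $\frac12\min\{p_E/q_E,1/(q_E-1)\}$. This is the exact supremum on lattices with $p_E>1$, and the $p$-Laplacian attains it on $W_0^{1,p}$. For history-dependent inequalities on $W_0^{1,p}$, $1<p<2$, whose memory term has a limit at the initial time, the best exponent is $p/4$.

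**Mathematics Subject Classification (2020).** 47J20, 49J40, 47H05, 46B20

**Keywords.** $\mathcal D$-gap function, error bound, history-dependent operator, type and cotype

## 1. Introduction

The $\mathcal D$-gap function of Peng [12] is the difference of two regularized gap functions. Yamashita–Taji–Fukushima [16] showed that its square root bounds the distance to the solution of a strongly monotone Lipschitz variational inequality in $\mathbb R^n$. Li–Ng [6] and Li–Meng–Yang [7] treated nonsmooth and nonmonotone finite-dimensional problems. Chen–Tam [3, Theorem 3.11] obtained a square-root bound for history-dependent variational inequalities (for brevity, HDVI) posed in a reflexive Banach space. Extensions to variational-hemivariational inequalities appear in [13, 14].

The existence theory used in [3] comes from [10] and needs no Lipschitz continuity in the state variable. The error bound in [3] does assume it. By a theorem of Borchard–Wachsmuth [2, Theorem 2.6], a strongly monotone Lipschitz operator exists only on a space isomorphic to a Hilbert space. That theorem restricts the *hypothesis* of the error bound, but leaves open whether its *conclusion* can hold for some other operator on a space such as $W_0^{1,p}$. It also does not say which exponent should replace $1/2$.

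This paper answers both questions. Given any strictly monotone demicontinuous operator, we construct one compact convex set and one load for which the $\mathcal D$-gap function is too small near the solution, for all regularization parameters at once (Theorem 3.7). The construction excludes the exponent $1/2$ unless the space is isomorphic to a Hilbert space. In infinite dimensions it bounds the exponent in terms of type and cotype. It carries over to the HDVI when the memory term has a limit at the initial time (Theorem 3.8). We also prove matching error bounds, in particular on $W_0^{1,p}$ (Corollary 3.9). The constraint set we construct depends on the operator, and particular sets may allow better bounds.

The proofs use an angle inequality whose endpoint case is $\delta$-monotonicity, which Kovalev [5] related to quasisymmetry in Hilbert spaces. Our comparison of increments in different directions is inspired by that work. Naor [11] used cotype as an obstruction to quasisymmetric embeddings. Extracting an inner product from a derivative, as we do at the end of Lemma 3.6, is the device used in [2].

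Section 2 contains the formulation and the results we quote. Section 3 proves the error bounds and then the obstructions. Section 4 lists some remaining questions.

## 2. Preliminaries and formulations

All spaces are real. Throughout, $E$ is a separable reflexive Banach space with $\dim E\ge2$, the Banach spaces $W,X,Z$ are separable, and $\mathbb T=[0,T]$. We write $t'$ for the exponent conjugate to $t$, and set $1/\infty=0$. The symbols $\varepsilon_i,\varepsilon'_j$ denote independent uniform random signs.

**Definition 2.1.** Let $V$ be a Banach space.

(a) $V$ has type $p\in[1,2]$ if $\mathbb E\|\sum\varepsilon_ix_i\|\le C(\sum\|x_i\|^p)^{1/p}$ for some $C$ and all finite families. It has cotype $q\in[2,\infty]$ if $(\sum\|x_i\|^q)^{1/q}\le C\,\mathbb E\|\sum\varepsilon_ix_i\|$. The supremum of its types is $p_V$, and the infimum of its cotypes is $q_V$.

(b) $d(V)\in[1,\infty]$ is the Banach–Mazur distance from $V$ to the class of Hilbert spaces.

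(c) For $1<p\le2\le q<\infty$, $V$ is a $(p,q)$-space if a single equivalent norm has modulus of smoothness of power type $p$ and modulus of convexity of power type $q$.

Closed hyperplanes have the same indices as the whole space. Type $t$ of $V^*$ implies cotype $t'$ of $V$. We also use the following known results.

**Theorem 2.2.**

(a) (Maurey–Pisier [9]) *If $\dim V=\infty$ and $t\in\{p_V,q_V\}$, then for every $n$ there are $x_1,\dots,x_n\in V$ with $\|\alpha\|_t\le\|\sum\alpha_ix_i\|\le2\|\alpha\|_t$ for all $\alpha\in\mathbb R^n$.*

(b) ([1, Theorem 6.42]) *A Lipschitz map from an open ball of a separable Banach space into a reflexive space is Gâteaux differentiable at some point.*

(c) (Xu–Roach [15]) *Let $|\cdot|$ be a smooth norm with modulus of convexity of power type $q$. For $\gamma>1$, the derivative $J_\gamma$ of $|\cdot|^\gamma/\gamma$ satisfies, for some $c>0$ and all $x\ne y$,*
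$$\langle J_\gamma x-J_\gamma y,x-y\rangle\ge c\max\{|x|,|y|\}^{\gamma-q}|x-y|^q .$$

(d) ([8, Sections 1.d and 1.f]) *A Banach lattice $V$ with $p_V>1$ has $q_V<\infty$, and is a $(p,q)$-space whenever $1<p<p_V$ and $q_V<q<\infty$.*

The HDVI studied in [3] is the following.

**Problem 2.3.** Find $z\in L^2(\mathbb T;P)$ such that $\Phi(s,z,v)\ge0$ for all $v\in P$ and a.e. $s\in\mathbb T$, where
$$\begin{aligned}\Phi(s,z,v)={}&\langle A(s,(\mathcal H_1z)(s),z(s))-f(s,(\mathcal H_3z)(s)),v-z(s)\rangle\\&+\Psi(s,(\mathcal H_2z)(s),z(s),v)-\Psi(s,(\mathcal H_2z)(s),z(s),z(s)).\end{aligned}$$

We call the following conditions the *existence hypotheses*.

$\underline{\mathfrak a(A)}$: $A\colon\mathbb T\times W\times E\to E^*$ is continuous in $(s,w)$ and demicontinuous in $z$. It satisfies $\|A(s,w,z)\|\le a_0(1+\|w\|+\|z\|)$ and, with $m_A>0$ and $\bar m_A\ge0$,
$$\langle A(s,w_1,z_1)-A(s,w_2,z_2),z_1-z_2\rangle\ge m_A\|z_1-z_2\|^2-\bar m_A\|w_1-w_2\|\|z_1-z_2\|.$$

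$\underline{\mathfrak a(\mathcal H)}$: $\mathcal H_1,\mathcal H_2,\mathcal H_3$ map $L^2(\mathbb T;E)$ into $L^2(\mathbb T;W)$, $L^2(\mathbb T;X)$, $L^2(\mathbb T;Z)$, respectively, and for a.e. $s$,
$$\|(\mathcal H_iz_1)(s)-(\mathcal H_iz_2)(s)\|\le c_{\mathcal H_i}\int_0^s\|z_1(t)-z_2(t)\|\,dt .$$

$\underline{\mathfrak a(f)}$: $f\colon\mathbb T\times Z\to E^*$ is continuous in its first variable and $L_f$-Lipschitz in its second.

$\underline{\mathfrak a(\Psi)}$: $\Psi\colon\mathbb T\times X\times E\times E\to\mathbb R$ has the following properties.

(i) $\Psi(s,\zeta,y,\cdot)$ is convex and Lipschitz with constant $c_1(s)+c_2(\|y\|)+c_3\|\zeta\|$, where $c_1,c_2$ are continuous.

(ii) $\Psi(s,\zeta_1,y_1,\cdot)-\Psi(s,\zeta_2,y_2,\cdot)$ is Lipschitz with constant $\alpha_\Psi\|y_1-y_2\|+\beta_\Psi\|\zeta_1-\zeta_2\|$.

(iii) For each $v$, the function $\Psi(s,\zeta,y,y)-\Psi(s,\zeta,y,v)$ is sequentially lower semicontinuous under strong convergence of $(s,\zeta)$ and weak convergence of $y$.

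$\underline{\mathfrak a(P_b)}$: $P\subset E$ is bounded, closed and convex, and $0\in P$.

$\underline{\mathfrak a(0)}$: $m_A>\alpha_\Psi$.

Under these hypotheses Problem 2.3 has a unique solution $z^*$; see [10, Theorem 5] and [3, Theorem 2.5]. For $\mu>\eta>0$, put $\sigma=\frac1{2\eta}-\frac1{2\mu}$ and define the regularized gap and $\mathcal D$-gap functions by
$$\Pi_\mu(s,z)=-\min_{v\in P}\Big\{\Phi(s,z,v)+\frac{\|v-z(s)\|^2}{2\mu}\Big\},\qquad \mho=\Pi_\mu-\Pi_\eta .$$
The minimum exists by reflexivity, and $v_\mu$ denotes any minimizer. Both functions are measurable in $s$, because $\Phi$ is measurable in $s$ and continuous in $v$, and $P$ is separable.

Inserting each minimizer into the other minimization problem, and noting that $\Pi_\eta\ge0$, gives the standard estimates (cf. [16])
$$\sigma\|z(s)-v_\eta\|^2\le\mho(s,z)\le\sigma\|z(s)-v_\mu\|^2,\qquad \mho\le\Pi_\mu. \tag{2.1}$$
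Comparing $v_\eta$ with $v_\eta+t(v-v_\eta)$ and letting $t\downarrow0$ gives
$$\Phi(s,z,v_\eta)-\Phi(s,z,v)\le\eta^{-1}\|z(s)-v_\eta\|\,\|v-v_\eta\|\qquad(v\in P). \tag{2.2}$$

We study bounds of the form
$$\|z(s)-z^*(s)\|\le C\,\mho(s,z)^\kappa+C\Big(\int_0^s\mho(t,z)\,dt\Big)^\kappa \tag{2.3}$$
for all $z\in L^2(\mathbb T;P)$ and a.e. $s$. The bound in [3, Theorem 3.11] has this form with $\kappa=1/2$, up to constants.

We also consider the stationary problem $\mathrm{VI}(A,f,P)$: find $z^*\in P$ with $\langle Az^*-f,v-z^*\rangle\ge0$ for all $v\in P$. Here $f\in E^*$, the set $P$ satisfies $\mathfrak a(P_b)$, and $A\colon E\to E^*$ is only assumed strictly monotone and demicontinuous. The Browder–Hartman–Stampacchia theorem gives a solution, which is unique. We write $\Pi_\mu(z)$ and $\mho(z)$ for its gap functions. They satisfy (2.1) and (2.2).

**Definition 2.4.** An exponent $\kappa>0$ is *admissible* for such an operator $A$ if, for every $f$, every $P$ satisfying $\mathfrak a(P_b)$ and all $\mu>\eta>0$, there is $C$ with $\|z-z^*\|\le C\,\mho(z)^\kappa$ for all $z\in P$.

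The constant may depend on all the data. To exclude an exponent, one must therefore find a single problem for which every constant fails.

## 3. Main results

We begin with the error bounds that will turn out to be optimal. For $\beta\ge1$, consider the following condition.

$\underline{\mathfrak a_\beta(A)}$: There is $K>0$ such that, for all $s,w$ and all $z_1,z_2\in P$, the difference $F=A(s,w,z_1)-A(s,w,z_2)$ satisfies
$$\|F\|\,\|z_1-z_2\|^\beta\le K\langle F,z_1-z_2\rangle .$$

**Theorem 3.1.** *Under the existence hypotheses and $\mathfrak a_\beta(A)$, the bound (2.3) holds with $\kappa=1/(2\beta)$ for all $\mu>\eta>0$.*

*Proof.* Take $z_1=z_2+t\nu$ in $\mathfrak a(A)$, with $\nu$ an arbitrary unit vector, divide by $t$, and let $t\downarrow0$. This shows that $A$ is $\bar m_A$-Lipschitz in $w$. Put
$$e=\|z(s)-z^*(s)\|,\qquad r=\|z(s)-v_\eta\|,\qquad h=\mathbf c\int_0^s\|z(t)-z^*(t)\|\,dt,$$
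where $\mathbf c=\bar m_Ac_{\mathcal H_1}+\beta_\Psi c_{\mathcal H_2}+L_fc_{\mathcal H_3}$. Let
$$F=A(s,(\mathcal H_1z)(s),z(s))-A(s,(\mathcal H_1z)(s),z^*(s)),\qquad \mathcal E=\langle F,z(s)-z^*(s)\rangle .$$
Combining (2.2) for $v=z^*(s)$ with $\Phi(s,z^*,v_\eta)\ge0$ gives
$$\langle F,v_\eta-z^*(s)\rangle\le(\alpha_\Psi e+h+r/\eta)\|v_\eta-z^*(s)\|.$$
Hence
$$\mathcal E-\|F\|r\le(\alpha_\Psi e+h+r/\eta)(e+r). \tag{3.1}$$

Suppose $e>0$. Since $0<\mathcal E\le\|F\|e$, condition $\mathfrak a_\beta(A)$ gives $e^\beta\le Ke$. Set $\theta=\frac{m_A-\alpha_\Psi}{2(m_A+\alpha_\Psi)}\le\frac12$. If $Kr\le\theta e^\beta$, then $r\le\theta e$ and $\|F\|r\le\theta\mathcal E$, so (3.1) yields
$$(1-\theta)m_Ae\le(1+\theta)(\alpha_\Psi e+h+r/\eta).$$
Otherwise $e<(Kr/\theta)^{1/\beta}$. In both cases,
$$e\le(Kr/\theta)^{1/\beta}+\frac{3(h+r/\eta)}{m_A-\alpha_\Psi}.$$
Now $r\le\operatorname{diam}P$ and $r^2\le\mho/\sigma$. Gronwall's inequality, with $\lambda=3\mathbf c/(m_A-\alpha_\Psi)$, therefore gives
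$$e\le C\,\mho(s,z)^\kappa+C\lambda\int_0^s\exp(\lambda(s-t))\,\mho(t,z)^\kappa\,dt .$$
Jensen's inequality gives (2.3). □

**Remark 3.2.** (i) If $A$ is $L$-Lipschitz in $z$, then $\mathfrak a_1(A)$ holds with $K=L/m_A$. Thus Theorem 3.1 recovers the exponent of [3].

(ii) For a stationary problem satisfying $\mathfrak a_\beta(A)$, inequality (3.1) holds with $\alpha_\Psi=h=0$ and does not require strong monotonicity. Taking $\theta=1/2$ shows that
$$e^\beta\le2Kr\qquad\text{or}\qquad\mathcal E\le3er/\eta. \tag{3.2}$$

**Proposition 3.3.** *Let $E$ be a $(p,q)$-space, and let $J_\gamma$, $p\le\gamma\le q$, be defined by the corresponding norm. Then $J_\gamma$ is continuous and strictly monotone, satisfies $\mathfrak a_{q/p}$ on bounded sets, and has the admissible exponent $\frac12\min\{p/q,1/(q-1)\}$. If $q=2$, then $J_2$ is strongly monotone and has linear growth.*

*Proof.* Continuity follows from uniform smoothness, and $|J_\gamma x|_*=|x|^{\gamma-1}$. The inverse of $J_\gamma$ is the map $J_{\gamma'}$ of the dual norm, whose modulus of convexity has power type $p'\ge\gamma'$. Apply Theorem 2.2(c) to both norms. On bounded sets, with $F=J_\gamma x-J_\gamma y$, we get
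$$\langle F,x-y\rangle\ge c\max\{\|x-y\|^q,\|F\|^{p'}\}\ge c\|F\|\,\|x-y\|^{q/p}.$$
By (3.2), $e\le C(r^{p/q}+r^{1/(q-1)})$, and (2.1) gives the exponent. The last assertion is Theorem 2.2(c) with $\gamma=q=2$. □

We now turn to the obstructions. Until Theorem 3.8, $A\colon E\to E^*$ is an arbitrary strictly monotone demicontinuous operator. Fix $g\in E^*$ and $u\in E$ with $\langle g,u\rangle=1$, and put
$$Y=\ker g,\qquad B\colon Y\to Y^*,\qquad By=A(u+y)|_Y .$$
The operator $B$ is strictly monotone and demicontinuous, and hence locally bounded. For distinct $x,y\in Y$, define
$$\mathcal E(x,y)=\langle Bx-By,x-y\rangle,\qquad N(x,y)=\|Bx-By\|_{Y^*},\qquad\rho=\mathcal E/N .$$
Thus $0<\rho(x,y)\le\|x-y\|$. The first lemma turns small values of $\rho$ or $N$ into small values of the $\mathcal D$-gap function of one problem.

**Lemma 3.4.** *Let $y_j\to x$ in $Y$ with $y_j\ne x$. Suppose that either*

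(a) *$r_j=\rho(x,y_j)$ for all $j$, or*

(b) *$r_j=N(x,y_j)$ for all $j$, and $r_j\to0$.*

*Put $z^*=u+x$ and $f=Az^*+g$. After passing to a subsequence, there are a compact convex set $P\ni0$ and points $z_j\in P\setminus\{z^*\}$ such that $z^*$ solves $\mathrm{VI}(A,f,P)$ and $\|z_j-z^*\|/\|y_j-x\|\to1$. Moreover, for all $\mu>\eta>0$, the quantity $\limsup\mho(z_j)/r_j^2$ is at most $\sigma$ in case (a), and at most $\mu/2$ in case (b).*

*Proof.* Since $Az^*-f=-g$, the point $z^*$ is the solution whenever $z^*\in P\subset\{v:\langle g,v\rangle\le1\}$. Both sets constructed below have this property.

(a) Choose a unit vector $\nu_j\in Y$ with $\langle By_j-Bx,\nu_j\rangle=N(x,y_j)$. Put
$$z_j=u+y_j-t_ju,\qquad v_j=z_j-(1+1/j)r_j\nu_j,\qquad G_j=Az_j-f .$$
For $t_j=0$ we would have $\langle G_j,z_j-v_j\rangle=(1+1/j)\mathcal E(x,y_j)$ and $\langle G_j,z^*-v_j\rangle=\mathcal E(x,y_j)/j$. By demicontinuity, we can choose $0<t_j\le\|y_j-x\|/j$ so that
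$$\langle G_j,z_j-v_j\rangle>0,\qquad\langle G_j,z^*-v_j\rangle>0. \tag{3.3}$$
Then $z_j,v_j\to z^*$ in norm, and $G_j\to-g$ weakly. For fixed $i$ and $j\to\infty$, it follows that
$$\langle G_j,w-v_j\rangle\to1-\langle g,w\rangle>0\qquad\text{for }w\in\{0,z_i,v_i\}.$$
Also, both $\langle G_i,z_j-v_i\rangle$ and $\langle G_i,v_j-v_i\rangle$ tend to $\langle G_i,z^*-v_i\rangle>0$.

Together with (3.3), these limits let us select a subsequence inductively so that $\langle G_j,w-v_j\rangle\ge0$ for every retained $j$ and every $w$ in
$$\Sigma=\{0,z^*\}\cup\{z_i,v_i:i\text{ retained}\}.$$
The set $\Sigma$ is compact, so $P=\overline{\operatorname{conv}}\,\Sigma$ is compact. By construction, $v_j$ minimizes $\langle G_j,\cdot\rangle$ over $P$. A minimizer $v_\mu$ associated with $z_j$ is therefore no farther from $z_j$ than $v_j$ is. By (2.1), $\mho(z_j)\le\sigma(1+1/j)^2r_j^2$.

(b) Put $z_j=u+y_j$ and $P=\overline{\operatorname{conv}}\{0,z^*,z_1,z_2,\dots\}$. By the Hahn–Banach theorem, $Az_j-Az^*=\xi_j+t_jg$ with $\|\xi_j\|=r_j$ and $t_j\in\mathbb R$. Evaluating at $u$ shows that $t_j\to0$. For large $j$ and all $v\in P$,
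$$\langle Az_j-f,z_j-v\rangle=\langle\xi_j,z_j-v\rangle-(1-t_j)(1-\langle g,v\rangle)\le r_j\|z_j-v\|.$$
Hence $\mho(z_j)\le\Pi_\mu(z_j)\le\mu r_j^2/2$. □

The next two lemmas show that the geometry of $Y$ forces small values of $\rho$ or $N$ in every ball.

**Lemma 3.5.** *Let $\dim E=\infty$, $\beta\ge1$ and $c>0$. Suppose that, for all distinct $x,y$ in an open ball $U\subset Y$,*
$$\mathcal E(x,y)\ge c\|x-y\|^\beta\max\{N(x,y),\|x-y\|^\beta\}. \tag{3.4}$$

(i) *Then $\beta\ge q_E/p_E$.*

(ii) *If, in addition, $A$ is continuous and $N(x,y)\ge c\|x-y\|^\beta$ on $U$, then $\beta\ge q_E-1$.*

*Proof.* Choose a closed ball in $U$, with centre $x_0$ and radius $4R$, on which $\|B\|\le M$.

(i) Consider four points $x\pm a\pm b$ of $U$ with
$$2\|a\|\le\|b\|,\qquad4\|a\|\le c\|b\|^\beta. \tag{3.5}$$
Put $F_\pm=B(x+b\pm a)-B(x-b\mp a)$. Since $\|2(b\pm a)\|\ge\|b\|$, inequality (3.4) gives
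$$\langle F_\pm,2(b\mp a)\rangle=\langle F_\pm,2(b\pm a)\rangle\mp4\langle F_\pm,a\rangle\ge(c\|b\|^\beta-4\|a\|)\|F_\pm\|\ge0 .$$
Adding the two inequalities, we obtain
$$\sum_{\varepsilon,\varepsilon'=\pm1}\langle B(x+\varepsilon a+\varepsilon'b),\varepsilon'b-\varepsilon a\rangle\ge0. \tag{3.6}$$

Suppose $\beta<q_E/p_E$, and choose $\tau$ with $\beta p_E/q_E<\tau<1$. For a large integer $k$, let $n=\lceil k^\tau\rceil$. Theorem 2.2(a) provides $a_1,\dots,a_n,b_1,\dots,b_k\in Y$ such that
$$\|a_i\|\le2Rn^{-1/p_E},\qquad\|b_j\|\ge Rk^{-1/q_E},$$
and such that $S=\sum\varepsilon_ia_i$ and $S'=\sum\varepsilon'_jb_j$ always have norms in $[R,2R]$. For large $k$, every pair $(a_i,b_j)$ satisfies (3.5). Define
$$I_i=\mathbb E\langle B(x_0+S+S'),\varepsilon_ia_i\rangle,\qquad I'_j=\mathbb E\langle B(x_0+S+S'),\varepsilon'_jb_j\rangle .$$
Conditioning on all signs except $\varepsilon_i,\varepsilon'_j$ and using (3.6) shows that $I_i\le I'_j$ for all $i,j$. On the other hand, $\sum_jI'_j\le2MR$. By the symmetry of $S$ and (3.4),
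$$\sum_iI_i=\tfrac14\,\mathbb E\,\mathcal E(x_0+S'+S,\,x_0+S'-S)\ge\tfrac c4(2R)^{2\beta}.$$
Therefore $c(2R)^{2\beta}/(4n)\le2MR/k$. This is impossible for large $k$, since $n/k\to0$.

(ii) Put $\xi_0=Bx_0$, and choose $R_1>0$ with $2R_1<cR^{2\beta-1}$. For $\|\xi-\xi_0\|\le2R_1$, let $y$ solve the variational inequality for $B-\xi$ on the closed ball with centre $x_0$ and radius $R$. Then
$$c\|y-x_0\|^{2\beta}\le\langle By-\xi_0,y-x_0\rangle\le\langle\xi-\xi_0,y-x_0\rangle .$$
Thus $y$ is an interior point, and $By=\xi$. So $B^{-1}$ maps the ball $\|\xi-\xi_0\|\le2R_1$ into $U$, and it is $1/\beta$-Hölder there by the hypothesis on $N$.

Since $B$ is continuous at $x_0$, the point $B^{-1}\xi$ stays at a positive distance from $x_0$ when $\|\xi-\xi_0\|\ge R_1$. By (3.4), there is $c'>0$ such that
$$\langle\xi-\xi_0,B^{-1}\xi-x_0\rangle\ge c'\qquad\text{for }R_1\le\|\xi-\xi_0\|\le2R_1 .$$
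Let $t=p_{Y^*}$. Theorem 2.2(a) gives $\xi_1,\dots,\xi_n\in Y^*$ with $\|\xi_i\|\le2R_1n^{-1/t}$ such that $S=\sum\varepsilon_i\xi_i$ always has norm in $[R_1,2R_1]$. Using $\mathbb ES=0$, and averaging first over $\varepsilon_i$ in the $i$th term, we get
$$c'\le\sum_i\mathbb E\langle\varepsilon_i\xi_i,B^{-1}(\xi_0+S)\rangle\le C\sum_i\|\xi_i\|^{1+1/\beta}\le C'n^{1-(1+1/\beta)/t}.$$
Letting $n\to\infty$ gives $t\ge1+1/\beta$. Hence $q_E=q_Y\le t'\le\beta+1$. □

**Lemma 3.6.** *If $\delta>0$ and $\mathcal E(x,y)\ge\delta N(x,y)\|x-y\|$ on an open ball of $Y$, then $d(Y)\le1+2/\delta$.*

*Proof.* Necessarily $\delta\le1$. Choose $x_0,R,M$ as in the preceding proof, and fix a unit vector $\nu\in Y$. For $\|x-x_0\|\le3R$, define the weak integral
$$\widetilde Bx=\int_{-R}^RB(x+t\nu)\,dt .$$
Integrating the hypothesis gives
$$\langle\widetilde Bx-\widetilde By,x-y\rangle\ge\delta\|\widetilde Bx-\widetilde By\|\,\|x-y\|. \tag{3.7}$$
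Also $\|\widetilde B(x+\tau\nu)-\widetilde Bx\|\le2M|\tau|$.

We claim that $\widetilde B$ is Lipschitz in all directions near $x_0$. Let $x\ne y$ lie within distance $\delta R/8$ of $x_0$. Put $h=y-x$, $\tau=4\|h\|/\delta\le R$, and
$$F_+=\widetilde B(x+\tau\nu)-\widetilde By,\qquad F_-=\widetilde By-\widetilde B(x-\tau\nu).$$
By (3.7),
$$\langle F_\pm,\tau\nu\rangle\ge\big(\delta(\tau-\|h\|)-\|h\|\big)\|F_\pm\|\ge\tfrac12\delta\tau\|F_\pm\|.$$
Adding these inequalities gives $\frac\delta2(\|F_+\|+\|F_-\|)\le\|F_++F_-\|\le4M\tau$. Consequently,
$$\|\widetilde By-\widetilde Bx\|\le\|F_+\|+2M\tau\le40M\delta^{-2}\|h\|,$$
which proves the claim.

By Theorem 2.2(b), $\widetilde B$ has a Gâteaux derivative $L\in\mathcal L(Y,Y^*)$ at some point $x$. Put $Q(h)=\langle Lh,h\rangle$. Then $Q(h)\ge\delta\|Lh\|\|h\|$ by (3.7), and strict monotonicity gives
$$Q(\nu)=\langle B(x+R\nu)-B(x-R\nu),\nu\rangle>0 .$$
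For unit vectors $a,b$ and $t=\delta/(2+\delta)$,
$$\langle L(a\pm tb),a\mp tb\rangle\ge(\delta(1-t)-2t)\|L(a\pm tb)\|=0 .$$
The sum of these two inequalities gives $Q(a)\ge t^2Q(b)$. Hence $\sqrt Q$ is an equivalent Hilbert norm with distortion at most $1/t=1+2/\delta$. □

We can now prove the main result. For infinite-dimensional $E$, write
$$\kappa_E=\frac12\min\Big\{\frac{p_E}{q_E},\frac1{q_E-1}\Big\}.$$

**Theorem 3.7.** *Let $A\colon E\to E^*$ be strictly monotone and demicontinuous. For each assertion below, there are a compact convex set $P\ni0$, a load $f\in E^*$, and points $z_j\in P\setminus\{z^*\}$ converging to the solution $z^*$, such that the assertion holds for all $\mu>\eta>0$.*

(i) *If $\dim E=\infty$, then $\mho(z_j)^\kappa/\|z_j-z^*\|\to0$ for every $\kappa>p_E/(2q_E)$. If $A$ is also continuous, this holds for every $\kappa>\kappa_E$.*

(ii) *If $Y$ is a given closed hyperplane with $d(Y)>1$, then*
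$$\limsup_{j\to\infty}\frac{\mho(z_j)^{1/2}}{\|z_j-z^*\|}\le\frac{2\sqrt\sigma}{d(Y)-1}.$$
*In particular, the limit is zero if $E$ is not isomorphic to a Hilbert space.*

*Proof.* (i) Put $\bar\beta=\max\{q_E/p_E,q_E-1\}$ if $A$ is continuous, and $\bar\beta=q_E/p_E$ otherwise. For rational $\beta\in(0,\bar\beta)$ and $n\in\mathbb N$, let $C_{\beta,n}$ be the set of $x\in Y$ for which (3.4) holds with $c=1/n$ whenever $0<\|y-x\|\le1/n$. If $A$ is continuous, require also $N(x,y)\ge\|x-y\|^\beta/n$ for these $y$.

For fixed $h$, the function $\mathcal E(x,x+h)$ is continuous in $x$. The function $N(x,x+h)$ is lower semicontinuous, and is continuous if $A$ is. Thus $C_{\beta,n}$ is closed. For $\beta<1$ it is empty, because $\rho(x,y)\le\|x-y\|$. For $\beta\ge1$ it has empty interior, by Lemma 3.5.

Baire's theorem gives a point $x$ outside all these sets. Since $\mathcal E=\rho N$, this point satisfies
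$$\liminf_{y\to x}\frac{\min\{\rho(x,y),N(x,y)\}}{\|y-x\|^\beta}=0\qquad\text{for all rational }\beta\in(0,\bar\beta).$$
Choose positive rationals $\beta_j\uparrow\bar\beta$ and points $y_j\to x$, $y_j\ne x$, with
$$\min\{\rho(x,y_j),N(x,y_j)\}\le\|y_j-x\|^{\beta_j}.$$
Along a subsequence, the minimum is always attained by the same term. Lemma 3.4 then gives $P,f,z_j$ with $\mho(z_j)=O(\|y_j-x\|^{2\beta_j})$ and $\|z_j-z^*\|/\|y_j-x\|\to1$. The conclusion follows because $2\kappa\bar\beta>1$.

(ii) Put $\delta_0=2/(d(Y)-1)$. For rational $\delta>\delta_0$ and $n\in\mathbb N$, consider the set of $x$ such that $\mathcal E(x,y)\ge\delta N(x,y)\|x-y\|$ whenever $0<\|y-x\|\le1/n$. It is closed, and it has empty interior by Lemma 3.6. At a point $x$ outside all these sets, there are $y_j\to x$ with $\limsup\rho(x,y_j)/\|y_j-x\|\le\delta_0$. Apply Lemma 3.4(a). Finally, $d(E)=\infty$ implies $d(Y)=\infty$. □

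Dependence on time and history does not remove the obstruction.

**Theorem 3.8.** *Assume $\mathfrak a(A)$ and $\mathfrak a(\mathcal H)$, and suppose that $(\mathcal H_10)(s)$ has an essential limit $w_0$ as $s\downarrow0$. Suppose also that either*

(a) *$\dim E=\infty$ and $\kappa>p_E/(2q_E)$, or*

(b) *$E$ is not isomorphic to a Hilbert space and $\kappa=1/2$.*

*Then there are a compact convex set $P$ and a constant load $f$ such that, with $\Psi=0$, the existence hypotheses hold but (2.3) fails for every $C$ and all $\mu>\eta>0$.*

*Proof.* Apply Theorem 3.7 to $A_0=A(0,w_0,\cdot)$. It gives $P,f,z_j$ and a stationary solution $\bar z$. With $\Psi=0$, the existence hypotheses hold. Let $z^*$ solve Problem 2.3. All limits in $s$ below are essential limits as $s\downarrow0$.

By $\mathfrak a(\mathcal H)$, we have $(\mathcal H_1z)(s)\to w_0$ for every $z\in L^2(\mathbb T;P)$. Testing each variational inequality with the solution of the other gives
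$$m_A\|z^*(s)-\bar z\|\le\|A(s,(\mathcal H_1z^*)(s),\bar z)-A_0\bar z\|\to0 .$$
For the constant function $z\equiv z_j$,
$$|\mho(s,z)-\mho(z_j)|\le2\operatorname{diam}(P)\,\|A(s,(\mathcal H_1z)(s),z_j)-A_0z_j\|\to0 .$$
The integral in (2.3) tends to zero, since $\mho$ is bounded by (2.1). Thus (2.3) would imply $\|z_j-\bar z\|\le C\,\mho(z_j)^\kappa$ for all $j$, contrary to Theorem 3.7. □

Combining the two directions gives the exact exponents. Below, $\Omega$ is a nonempty bounded open subset of a Euclidean space.

**Corollary 3.9.**

(i) *The exponent $1/2$ is admissible for some strictly monotone demicontinuous operator on $E$ if and only if $E$ is isomorphic to a Hilbert space.*

(ii) *If $E$ is an infinite-dimensional Banach lattice with $p_E>1$, the supremum of the admissible exponents over all continuous strictly monotone operators is $\kappa_E$.*

(iii) *On $W_0^{1,p}(\Omega)$, this supremum is $p/4$ for $1<p\le2$, and $1/(2(p-1))$ for $2\le p<\infty$. It is attained by $-\Delta_p$.*

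(iv) *Let $E=W_0^{1,p}(\Omega)$ with $1<p<2$, and let $\Lambda\in\mathcal L(W,E^*)$. The operator*
$$A(s,w,z)=-\|\nabla z\|_{L^p}^{2-p}\Delta_pz+\Lambda w$$
*satisfies $\mathfrak a(A)$, and (2.3) holds for it with $\kappa=p/4$ whenever the other existence hypotheses hold. No operators $A,\mathcal H_i$ as in Theorem 3.8 have this property with a larger exponent.*

*Proof.* For (i), use Theorem 3.7(ii) and Proposition 3.3 with $p=q=2$. For (ii), use Theorem 3.7(i), Theorem 2.2(d) and Proposition 3.3.

With the norm $\|\nabla z\|_{L^p}$, the space $W_0^{1,p}(\Omega)$ embeds isometrically into an $L^p$ space. Its moduli of smoothness and convexity therefore have power types $\min\{p,2\}$ and $\max\{p,2\}$. Disjointly supported functions span a copy of $\ell_p$, so these two numbers are also $p_E$ and $q_E$. Since $J_p=-\Delta_p$, assertion (iii) follows from Proposition 3.3 and Theorem 3.7(i).

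The operator in (iv) is $J_2z+\Lambda w$. By Proposition 3.3 it satisfies $\mathfrak a(A)$ and $\mathfrak a_{2/p}(A)$. Theorems 3.1 and 3.8 complete the proof. □

**Remark 3.10.** (i) In finite dimensions, the obstruction appears in the constant. Let $E=\ell_p^{n+1}$ with $p\ne2$ and $n\ge2$. Since $d(\ell_p^n)=n^{|1/p-1/2|}$, Theorem 3.7(ii) gives, for every continuous strictly monotone operator, a problem whose square-root bound requires
$$C\ge\frac{n^{|1/p-1/2|}-1}{2\sqrt\sigma}.$$
This order is exact. By (3.2), a sufficiently large multiple of the identity, depending on $n$ and $\eta$, has $C\le2(n+1)^{|1/p-1/2|}/\sqrt\sigma$ for all $P$ and $f$.

(ii) For strongly monotone stationary problems, the loss comes from taking the difference of the two gap functions. Testing with $v=z+t(z^*-z)$, where $t=\min\{1,\mu m_A\}$, gives the standard estimate $\Pi_\mu(z)\ge\frac12tm_A\|z-z^*\|^2$ in every $E$. The regularized gap function therefore keeps the exponent $1/2$ on problems where the $\mathcal D$-gap function loses it.

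## 4. Conclusions

For stationary problems, no choice of a strictly monotone demicontinuous operator extends the square-root bound of [3], for all loads and constraint sets, beyond spaces isomorphic to Hilbert spaces (Theorem 3.7). The same holds for the HDVI under the assumptions of Theorem 3.8. Corollary 3.9 identifies the exponents that replace $1/2$ on lattices of nontrivial type and on $W_0^{1,p}$.

Three questions remain:

1. What is the optimal exponent on an arbitrary superreflexive space? Proposition 3.3 links this to simultaneous convex and smooth renorming, the subject of the recent preprint [4], which is not used here.
2. Can continuity be weakened to demicontinuity in the bound $1/(2(q_E-1))$?
3. What is the optimal exponent for a prescribed family of constraints, such as obstacle constraints?
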